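\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\two}[1]{\|#1\|_{2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Outlying Eigenvalues of Randomly Signed Regular Graphs\\
and the Spectral Gap at Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
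We flip each sign of a signed $d$-regular graph on $n$ nodes independently with probability $s$, and ask how the spectrum moves when $d$ is fixed. If the girth is at least $4\log_{d-1}\log n$, we show that the noise multiplies every outlying nonbacktracking eigenvalue by $1-2s$, until it reaches the bulk, and creates no new outliers. No expansion is assumed. In particular, a balanced graph acquires the spectral gap $2s-\frac{4s(1-s)}{(1-2s)d}$ when $(d-1)(1-2s)^2\ge1$. No graph of maximum degree $d$ acquires an asymptotically larger gap. Among regular graphs of diverging girth, we characterize those that attain this gap with overwhelming probability. For expanders we also find the limiting correlation between the first eigenvector and the communities. At $s=1/2$ we improve the radius $(\log\log n)^2$ in the theorem of Mohanty, O'Donnell and Paredes to the optimal order $\log\log n$. The proof replaces the trace method by a random erasure of edges.

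\medskip
{\footnotesize\noindent\textbf{MSC2020:} 05C22, 05C50, 60B20, 62H30

\noindent\textbf{Keywords:} signed graphs, graph Laplacians, nonbacktracking matrices, matrix concentration, community detection}
\end{abstract}

\section{Introduction}

A signed graph is balanced when its nodes split into two communities with positive edges inside them and negative edges between them~\cite{CH}. The least eigenvalue $\lambda_1(\cL)$ of the normalized signed Laplacian, called the spectral gap, vanishes on balanced graphs. It can therefore serve as a gauge of how much noise the signs carry. Robertson~\cite{Rob} calibrated this gauge in the signed stochastic block model, with degrees of order $\log n$ or $\sqrt n$. When signs are flipped with probability $s<1/2$, the matrix $\cL$ concentrates, $\lambda_1(\cL)$ tends to $2s$, and the first eigenvector approaches the community vector.

In this paper we ask what replaces the value $2s$ on a \emph{given} graph of bounded degree. More generally, how does sign noise move the eigenvalues of such a graph? The distance from $\cL$ to its mean is now of constant order, so matrix concentration does not answer the question.

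Fix $d\ge3$ and $0\le s\le1/2$, and write
\[
 q=d-1,\qquad \theta=1-2s .
\]
Let $\tau$ be any signature on a $d$-regular graph $G$ with $n$ nodes. Obtain $\sigma$ by flipping each sign of $\tau$ independently with probability $s$. For a signature $\alpha$, write the $j$th largest eigenvalue of the signed adjacency matrix as $\mu_j(\alpha)+q/\mu_j(\alpha)$ with $\mu_j(\alpha)\ge\sqrt q$. If that eigenvalue is less than $2\sqrt q$, set $\mu_j(\alpha)=\sqrt q$. The values $\mu_j(\alpha)>\sqrt q$ are the positive outliers of the nonbacktracking matrix. Our main result says that the noise acts linearly on them.

\begin{theorem}[Informal statement of Theorem~\ref{th:main} and Lemma~\ref{lem:moore}]\label{th:intro-main}
Suppose that $G$ has girth at least $4\log_q\log n$. For every $r>0$, with probability at least $1-n^{-r}$,
\[
 \mu_j(\sigma)=\max\{(1-2s)\,\mu_j(\tau),\ \sqrt q\}+o(1)\qquad\text{for all }j\in[n].
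\]
\end{theorem}

The graph may be a poor expander, and the number of outliers may grow with $n$. Replacing $\tau$ by $-\tau$ describes the other end of the spectrum. The order $\log\log n$ is optimal, since the constant $4$ cannot be replaced by any number less than $1$ (Remark~\ref{rmk:girth}).

For balanced $\tau$ we have $\mu_1(\tau)=q$, which leads to the gap
\begin{equation}\label{eq:Lambda}
 \Lambda_d(s)=
 \begin{cases}
  2s-\dfrac{4s(1-s)}{(1-2s)\,d}&\text{if }q\theta^2\ge1,\\[2ex]
  1-\dfrac{2\sqrt{d-1}}{d}&\text{if }q\theta^2\le1 .
 \end{cases}
\end{equation}
The correction can be large. For example, $\Lambda_3(0.1)=0.05$, which is a quarter of $2s$.

\begin{theorem}[Informal statement of Theorems~\ref{th:upper}, \ref{th:criterion} and~\ref{th:rigidity}]\label{th:intro-gap}
Let $\tau$ be balanced, let $s>0$, and let $\cL$ be the normalized Laplacian of $(G,\sigma)$.
\begin{enumerate}[label={\normalfont(\arabic*)}]
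\item On every graph of maximum degree at most $d$, we have $\lambda_1(\cL)\le\Lambda_d(s)+o(1)$ with high probability.
\item On $d$-regular graphs of diverging girth, equality holds with probability $1-n^{-r}$ for every $r$ if and only if all subgraphs on $O(\log n)$ nodes have adjacency norm at most $d(1-\Lambda_d(s))+o(1)$.
\item On $d$-regular graphs, equality forces the number of cycles of each fixed length to be $o(n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Informal statement of Theorem~\ref{th:overlap}]
Let $G$ be an expander as in Theorem~\ref{th:intro-main}, and let $\tau_{xy}=z_xz_y$ with $z\in\{\pm1\}^n$. A unit eigenvector $u_1$ for $\lambda_1(\cL)$ satisfies
\[
 \frac{\langle u_1,z\rangle^2}{n}\longrightarrow
 \kappa:=\begin{cases}\dfrac{d\,(q\theta^2-1)}{q^2\theta^2-1}&\text{if }q\theta^2>1,\\[1.5ex] 0&\text{otherwise.}\end{cases}
\]
\end{theorem}

The difficulty is that an outlying eigenvector depends on the very signs that we want to average. We show that it has an unbiased estimate of bounded variance which survives the erasure of a constant fraction of the edges. The estimate is the image of a bounded vector under a matrix that has small rows and does not involve the erased signs. Those signs can then be averaged uniformly over all such images.

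\subsection{Related work}

The closest result concerns uniform signs, that is, $s=1/2$. Mohanty, O'Donnell and Paredes~\cite{MOP} proved that the signed adjacency matrix has norm at most $2\sqrt q+o(1)$ if every ball of radius $R\gg(\log\log n)^2$ contains at most one cycle. They use the trace method, following the proofs of Alon's conjecture in~\cite{Fri,Bor}. We need only $R\ge2\log_q\log n$, and we treat every $s$ and every outlier. Their theorem also gives a rate and lets $d$ grow, which ours does not. Bilu and Linial~\cite{BL} and Lata{\l}a~\cite{Lat} showed that subgraphs of logarithmic size control uniform signings, with bounds that lose logarithmic or constant factors.

For biased signs on a \emph{random} regular graph, the value~\eqref{eq:Lambda} was predicted with the cavity method by Kabashima, Takahashi and Watanabe~\cite{KTW}. Outliers of nonbacktracking matrices are rigorously understood for sparse graphs with independent edges and a mean of low rank~\cite{BLM,SKLZ,SM}. Those proofs rely on the randomness of the graph. Biased orientations of random graphs of diverging degree are studied in~\cite{Moh}. Biased signings of arbitrary graphs appear in~\cite{MSS,RC} through their expected characteristic polynomials, whereas our subject is the typical spectrum. Parts (1) and (3) of Theorem~\ref{th:intro-gap} are analogues of the Alon--Boppana bound~\cite{Nil} and the measurable Kesten theorem~\cite{AGV}. We use the latter when $q\theta^2<1$.

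Several ingredients are borrowed. The block decomposition in Lemma~\ref{lem:algebra} is the signed form of the one in~\cite{LP}. The second moment computation in Proposition~\ref{prop:paths} is that of Kesten and Stigum~\cite{KS}. Lemma~\ref{lem:sparse} combines covering by the perceptron algorithm~\cite{Zha}, a decomposition into level sets as in~\cite{HR}, and a union bound over connected sets as in~\cite{BL}. The erasure argument is related in spirit to leave-one-out analysis~\cite{AFWZ} and local resampling~\cite{HY}.

\subsection{Outline of this article}

Section~\ref{sec:background} introduces nonbacktracking matrices and the model. Section~\ref{sec:concentration} proves a concentration estimate on the outlying eigenspaces and deduces the main theorem. Section~\ref{sec:application} treats balanced signatures. Proofs omitted from these sections are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

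\subsection{Signed graphs and nonbacktracking walks}

Graphs $G=([n],E)$ are simple and have no isolated nodes. They are $d$-regular unless we say otherwise. Given \emph{weights} $\alpha:E\to[-1,1]$, let $A_\alpha$ be the symmetric matrix with entries $\alpha_{xy}$ on the edges and $0$ elsewhere. We write $A$ when $\alpha\equiv1$, and $A[U]$ for its principal submatrix on $U\subseteq[n]$. For any matrix $X$, we let $X_T$ consist of the rows indexed by $T$.

A \emph{signature} is a system of weights with values $\pm1$. It is \emph{balanced} if $\alpha_{xy}=z_xz_y$ for some $z\in\{\pm1\}^n$. Its normalized Laplacian is $\cL_\alpha=I-D^{-1/2}A_\alpha D^{-1/2}$, where $D$ is the degree matrix. The eigenvalues are ordered as $0\le\lambda_1(\cL_\alpha)\le\dots\le\lambda_n(\cL_\alpha)\le2$.

For $\lambda\ge2\sqrt q$, let $\mu(\lambda)$ be the larger root of $\mu^2-\lambda\mu+q=0$. For $\lambda<2\sqrt q$, put $\mu(\lambda)=\sqrt q$. Then
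\[
 \mu_j(\alpha)=\mu\bigl(d-d\lambda_j(\cL_\alpha)\bigr),\qquad q\ge\mu_1(\alpha)\ge\dots\ge\mu_n(\alpha)\ge\sqrt q .
\]

Let $\vec E$ be the set of directed edges, and call $x$ the \emph{tail} of $(x,y)$. The \emph{nonbacktracking matrix} acts on $m\in\RR^{\vec E}$ by
\[
 (B_\alpha m)_{(x,y)}=\sum_{w\sim x,\ w\ne y}\alpha_{wx}\,m_{(w,x)} .
\]
Its absolute row and column sums are at most $q$, so $\op{B_\alpha}\le q$.

A walk $\gamma=(x_0,\dots,x_t)$ is \emph{nonbacktracking} if $x_{i+1}\ne x_{i-1}$ for all $i$. It is a \emph{path} if its nodes are distinct. Let $\alpha(\gamma)$ be the product of the $t$ weights along $\gamma$. Let $\gamma^-=(x_0,x_1)$ and $\gamma^+=(x_t,x_{t-1})$ be its end edges, directed inwards. For $t\ge1$ define the quadratic form
\[
 S_t^\alpha(m)=\sum_\gamma\alpha(\gamma)\,m_{\gamma^-}m_{\gamma^+},
\]
where $\gamma$ runs over the nonbacktracking walks of length $t$. The growth of these forms in $t$ detects the outliers.

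\begin{lemma}\label{lem:algebra}
Let $\alpha$ be a signature, and write $\mu_j=\mu_j(\alpha)$.
\begin{enumerate}[label=\textit{(\roman*)}]
\item There are orthonormal vectors $m_j\in\RR^{\vec E}$ and numbers $w_j\ge(\mu_j^2-q)/d^4$, one for each $j$ with $\mu_j>\sqrt q$, such that $B_\alpha m_j=\mu_jm_j$ and
\[
 S_t^\alpha\Bigl(\sum_jc_jm_j\Bigr)=\sum_jc_j^2\,w_j\,\mu_j^{t-1}\qquad(t\ge1).
\]
\item For each $j\in[n]$ there is a subspace of $\RR^{\vec E}$ of codimension at most $j-1$ on which
\[
 \Bigl|\sum_{i=0}^k\binom ki q^{k-i}S_{i+1}^\alpha(m)\Bigr|\le(k+1)(q+\mu_j)^k\,\two{m}^2\qquad(k\ge1).
\]
\end{enumerate}
\end{lemma}

For $\rho>\sqrt q$, let $\cM_\rho(\alpha)$ be the span of the vectors $m_j$ with $\mu_j(\alpha)\ge\rho$.

\subsection{Random signatures and small subgraphs}

We consider deterministic graphs $G=G_n$ with deterministic signatures $\tau=\tau_n$, where $n\to\infty$ along some sequence. The random signature is $\sigma_e=\tau_e\xi_e$, where the $\xi_e\in\{\pm1\}$ are independent and $\PP(\xi_e=-1)=s$. This is the inhomogeneous model of~\cite{Rob} with edge probabilities in $\{0,1\}$. We abbreviate $\cL=\cL_\sigma$.

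An event holds \emph{with overwhelming probability} if, for every $r>0$, its probability is at least $1-n^{-r}$ for large $n$. Random variables $Y_n$ tend to $y$ with overwhelming probability if $|Y_n-y|\le\eps$ holds with overwhelming probability for each $\eps>0$. We use McDiarmid's inequality~\cite{McD}: if changing the $e$th of several independent inputs changes $Y$ by at most $c_e$, then $\PP(|Y-\EE Y|>a)\le2\exp(-2a^2/\sum_ec_e^2)$.

\begin{definition}
The \emph{bicycle-free radius} $R_n$ is the largest $R$ such that every ball of radius $R$ in $G_n$ induces a subgraph with at most one cycle. The \emph{small-set level} of the sequence $(G_n)$ is
\[
 \rho_*=\sup_{C>0}\ \limsup_{n\to\infty}\ \max_{|U|\le C\log n}\mu\bigl(\op{A[U]}\bigr)\in[\sqrt q,\,q].
\]
\end{definition}

Let $Z_k$ be the set of nodes whose ball of radius $k$ induces a subgraph with a cycle. The next lemma shows that eigenvectors above the level $\rho_*$ avoid small sets and short cycles.

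\begin{lemma}\label{lem:small}
Assume that $R_n\to\infty$, and fix $\rho>\rho_*$.
\begin{enumerate}[label=\textit{(\roman*)}]
\item Fix $\ell\ge1$ and $C>0$. For large $n$, all weights $\alpha$ and all $T\subseteq\vec E$ with $|T|\le C\log n$ satisfy
$\op{(B_\alpha^\ell)_T}\le d(\ell+1)\rho^\ell$.
\item Fix $k\ge1$. The restriction of a unit vector $m\in\cM_\rho(\alpha)$ to the edges with tail in $Z_k$ has norm $o(1)$, uniformly in $m$ and in the signature $\alpha$.
\end{enumerate}
\end{lemma}

The small-set level is controlled by a form of the Moore bound.

\begin{lemma}\label{lem:moore}
If $\rho\ge\sqrt q$ and $R_n\ge(1-o(1))\log_\rho\log n$, then $\rho_*\le\rho$. In particular, $\rho_*=\sqrt q$ if $R_n\ge2\log_q\log n$, or if the girth is at least $4\log_q\log n$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:background}.

\section{Concentration on the outlying eigenspaces}\label{sec:concentration}

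Throughout this section we assume that $R_n\to\infty$, at any rate.

\begin{theorem}\label{th:main}
Let $d\ge3$ and $0\le s\le1/2$. Let $G_n$ be $d$-regular graphs with $R_n\to\infty$, and let $\tau_n$ be arbitrary signatures. For every $\eps>0$, with overwhelming probability,
\[
 \bigl|\max\{\mu_j(\sigma),\rho_*\}-\max\{\theta\mu_j(\tau),\rho_*\}\bigr|\le\eps\qquad\text{for all }j\in[n].
\]
\end{theorem}

A path of length $t$ has $\EE\,\sigma(\gamma)=\theta^t\tau(\gamma)$. We will show that the quadratic form
\[
 Q_t=S_t^\sigma-\theta^tS_t^\tau
\]
is uniformly small on $\cM_\rho(\tau)$, and also on the random space $\cM_\rho(\sigma)$. Lemma~\ref{lem:algebra} then transfers outliers in both directions.

\subsection{Images of a fixed matrix}

We begin with a concentration inequality in which the dimension enters only through a hypothesis on small sets of rows.

\begin{lemma}\label{lem:sparse}
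Let $0<\delta\le1/4$, $0<\eta\le1$, $b\ge1$, $r>0$ and $N,\Delta\ge2$. Let $X$ be a real matrix with $N$ rows and at most $\Delta$ nonzero entries in each row and column. Suppose that
\[
 \op{X_T}^2\le\eta\qquad\text{whenever }|T|\le b(r+1)\delta^{-2}\log N .
\]
Let $\zeta_1,\dots,\zeta_N\in[-1,1]$ be random variables such that $\PP(|\sum_{i\in T}\zeta_i|>a)\le2e^{-a^2/(b|T|)}$ for all nonempty $T$ and all $a>0$. With probability at least $1-N^{-r}$, every vector $u$ satisfies
\[
 \Bigl|\sum_{i=1}^N\zeta_i\,(Xu)_i^2\Bigr|\le31\,\delta\,\two{Xu}^2+\Bigl(\delta+\frac{28\,b\,\eta}{\delta^3}\log^2\frac\Delta\delta\Bigr)\two{u}^2 .
\]
\end{lemma}

We apply it to powers of a nonbacktracking matrix. For these, $\eta$ decays exponentially in the exponent while $\log\Delta$ grows linearly.

\begin{lemma}\label{lem:frozen}
Fix $\rho>\rho_*$, $t\ge1$ and $\eps,r>0$. For every sufficiently large fixed $\ell$, the following holds once $n$ is large. Let $\alpha$ be any deterministic weights, and let $\Gamma$ be any deterministic family of paths of length $t$. With probability at least $1-n^{-r}$, every $u\in\RR^{\vec E}$ and its image $f=\rho^{-\ell}B_\alpha^\ell u$ satisfy
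\[
 \Bigl|\sum_{\gamma\in\Gamma}\bigl(\sigma(\gamma)-\theta^t\tau(\gamma)\bigr)f_{\gamma^-}f_{\gamma^+}\Bigr|\le\eps\bigl(\two{f}^2+\two{u}^2\bigr).
\]
\end{lemma}

Both proofs are in Appendix~\ref{app:concentration}.

\subsection{Erasing edges}

Lemma~\ref{lem:frozen} does not allow $\alpha=\sigma$. The next proof gets around this restriction.

\begin{proposition}\label{prop:paths}
Fix $\rho>\rho_*$, $t\ge1$ and $\eps>0$. With overwhelming probability,
\[
 |Q_t(m)|\le\eps\two{m}^2\qquad\text{for all }m\in\cM_\rho(\tau)\cup\cM_\rho(\sigma).
\]
\end{proposition}

\begin{proof}
Fix $r>0$, and choose $p\in(0,1)$ with $p\rho>\rho_*$. Put $\eps'=\eps(1-p)^{t+1}/3$. Take $\ell$ large enough for Lemma~\ref{lem:frozen}, with $\eps'$ and $r+1$, at both of the levels $\rho$ and $p\rho$. All terms $o(1)$ below are uniform in the signatures and in $m$.

\emph{Step 1: removing short cycles.} Let $\alpha\in\{\tau,\sigma\}$, and let $m=\sum_jc_jm_j$ be a unit vector in $\cM_\rho(\alpha)$. Put $u_0=\sum_jc_j(\rho/\mu_j(\alpha))^\ell m_j$. Then $m=\rho^{-\ell}B_\alpha^\ell u_0$, and $\two{\rho^{-i}B_\alpha^iu_0}\le1$ for $0\le i\le\ell$. Obtain $u$ from $u_0$ by setting to zero the entries with tail in $Z_{t+2\ell}$, and let $m^{(i)}=\rho^{-i}B_\alpha^iu$. Lemma~\ref{lem:small}(ii) gives $\two{u-u_0}=o(1)$. Hence
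\begin{equation}\label{eq:truncate}
 \two{u}\le1,\qquad\two{m^{(i)}}\le1+o(1)\quad(i\le\ell),\qquad Q_t(m)=Q_t(m^{(\ell)})+o(1).
\end{equation}
For any weights $\beta$ and any $i\le\ell$, the vector $B_\beta^iu$ vanishes on the edges with tail in $Z_{t+\ell}$. So in what follows we need only consider edges and walks whose first node has a tree as its ball of radius $t+\ell$.

\emph{Step 2: the case $\alpha=\tau$.} By Step 1, only paths contribute to $Q_t(m^{(\ell)})$. Apply Lemma~\ref{lem:frozen} with the weights $\tau$ and the family of all paths. With probability at least $1-n^{-r-1}$, we get $|Q_t(m)|\le2\eps'+o(1)$ for all unit $m\in\cM_\rho(\tau)$.

\emph{Step 3: erasure.} Let $(\omega_e)_{e\in E}$ be independent Bernoulli$(p)$ variables, independent of $\sigma$. Call $e$ \emph{erased} if $\omega_e=0$. Let $\Gamma(\omega)$ consist of the paths of length $t$ all of whose edges are erased. Conditionally on $\omega$ and on the weights $\sigma\omega$, the signs of the erased edges keep their original law. We may therefore apply Lemma~\ref{lem:frozen} conditionally, with the weights $\sigma\omega$, the family $\Gamma(\omega)$ and the level $p\rho$. Let $\mathcal G$ be the event that its conclusion holds, so that $\PP(\mathcal G^c)\le n^{-r-1}$. By Markov's inequality, with probability at least $1-n^{-r}$ the signature $\sigma$ satisfies
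\begin{equation}\label{eq:good}
 \PP(\mathcal G^c\mid\sigma)\le1/n .
\end{equation}

Now fix such a $\sigma$ and any unit $m\in\cM_\rho(\sigma)$, and construct $u$ as in Step 1. Only $\omega$ remains random. Put
\[
 f^{(i)}=(p\rho)^{-i}B_{\sigma\omega}^iu,\qquad f=f^{(\ell)},\qquad
 \widetilde Q=\sum_{\gamma\in\Gamma(\omega)}\bigl(\sigma(\gamma)-\theta^t\tau(\gamma)\bigr)f_{\gamma^-}f_{\gamma^+}.
\]
Each walk contributing to $f^{(i)}$ carries $i$ distinct variables $\omega_e$, so $\EE_\omega f^{(i)}=m^{(i)}$. Let $\gamma$ be a nonbacktracking walk of length $t$ that starts outside $Z_{t+\ell}$. The entries $f_{\gamma^-}$ and $f_{\gamma^+}$ depend on the edges of the two branches behind the ends of $\gamma$. These branches share no edge with each other or with $\gamma$. Thus $f_{\gamma^-}$, $f_{\gamma^+}$ and the event $\{\gamma\in\Gamma(\omega)\}$ are independent, and
\begin{equation}\label{eq:unbiased}
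 \EE_\omega\widetilde Q=(1-p)^t\,Q_t(m^{(\ell)}).
\end{equation}

\emph{Step 4: the second moment.} For $1\le i\le\ell$ we have
\[
 f^{(i)}_{(x,y)}=\frac1{p\rho}\sum_{w\sim x,\ w\ne y}\sigma_{wx}\,\omega_{wx}\,f^{(i-1)}_{(w,x)} .
\]
If $x\notin Z_{t+\ell}$, the $2q$ variables $\omega_{wx}$ and $f^{(i-1)}_{(w,x)}$ are independent. The variance of $f^{(i)}_{(x,y)}$ is then at most $(p\rho^2)^{-1}\sum_w\EE_\omega(f^{(i-1)}_{(w,x)})^2$. Summing over $(x,y)$ gives
\[
 \EE_\omega\two{f^{(i)}}^2\le\two{m^{(i)}}^2+\frac q{p\rho^2}\,\EE_\omega\two{f^{(i-1)}}^2 .
\]
Since $p\rho>\sqrt q$, we have $q/(p\rho^2)<p$. Together with~\eqref{eq:truncate}, this yields
\[
 \EE_\omega\two{f}^2\le(1-p)^{-1}+o(1).
\]
The main term does not depend on $\ell$.

On $\mathcal G$ we have $|\widetilde Q|\le\eps'(\two{f}^2+1)$, and $|\widetilde Q|\le2q^{t-1+2\ell}$ always. By \eqref{eq:truncate}, \eqref{eq:good} and~\eqref{eq:unbiased},
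\[
 |Q_t(m)|\le(1-p)^{-t}\,\frac{2\eps'}{1-p}+o(1)=\frac{2\eps}3+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\rho=\rho_*+\eps$ and $w=(\rho^2-q)/d^4>0$.

Suppose first that $\theta=0$. By Lemma~\ref{lem:algebra}(i), every unit $m\in\cM_\rho(\sigma)$ has $Q_1(m)=S_1^\sigma(m)\ge w$. Proposition~\ref{prop:paths} then forces $\cM_\rho(\sigma)=\{0\}$ with overwhelming probability, which is the claim.

Now let $\theta>0$. Choose $k$ with $\bigl((k+2)/(\theta w)\bigr)^{1/k}\le1+\eps/(2q)$. Let $(\alpha,\beta,c)$ be either of the triples $(\tau,\sigma,\theta)$ and $(\sigma,\tau,1/\theta)$. Apply Proposition~\ref{prop:paths} with tolerance $\theta^{k+1}$ for each $t\le k+1$. With overwhelming probability, both triples satisfy
\begin{equation}\label{eq:compare}
 |S_t^\beta(m)-c^tS_t^\alpha(m)|\le\two{m}^2\qquad(t\le k+1,\ m\in\cM_\rho(\alpha)).
\end{equation}

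Suppose that $\mu_j(\alpha)\ge\rho$. By counting dimensions, the span of the vectors $m_1,\dots,m_j$ for $\alpha$ contains a unit vector $m$ in the $j$th subspace of Lemma~\ref{lem:algebra}(ii) for $\beta$. The two parts of that lemma and~\eqref{eq:compare} give
\[
 c\,w\,\bigl(q+c\mu_j(\alpha)\bigr)^k\le\sum_{i=0}^k\binom kiq^{k-i}c^{i+1}S_{i+1}^\alpha(m)\le(k+1)\bigl(q+\mu_j(\beta)\bigr)^k+(q+1)^k .
\]
Take $k$th roots, using $c\ge\theta$ and $1\le\mu_j(\beta)\le q$. We obtain $c\mu_j(\alpha)\le\mu_j(\beta)+\eps$.

For the first triple this shows that $\theta\mu_j(\tau)\le\max\{\mu_j(\sigma),\rho_*\}+\eps$. For the second it shows that $\mu_j(\sigma)\le\max\{\theta\mu_j(\tau),\rho_*\}+\eps$. Each of these inequalities is trivial when the corresponding $\mu_j(\alpha)$ is less than $\rho$. So both hold for every $j$.
\end{proof}

\section{Application: The spectral gap and community recovery}\label{sec:application}

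From now on $\tau_{xy}=z_xz_y$ is balanced. In the proofs we conjugate by $\mathrm{diag}(z)$ and assume that $z=\mathbf 1$. Put $\rho_s=\max\{q\theta,\sqrt q\}$, so that~\eqref{eq:Lambda} reads
\[
 \Lambda_d(s)=1-\frac{\rho_s+q/\rho_s}{d}.
\]

\subsection{The spectral gap}

Let $H_k$ be the distance travelled in $k$ steps by the lazy random walk on the $d$-regular tree. This walk stays put with probability $1/2$ and otherwise moves to a uniform neighbor. Set $a_k(\theta)=\EE\,\theta^{H_k}$, with $0^0=1$. The following computation is carried out in Appendix~\ref{app:application}.

\begin{lemma}\label{lem:tree}
As $k\to\infty$, we have $a_k(\theta)^{1/k}\to1-\Lambda_d(s)/2$ and $a_k(\theta)/(1-\Lambda_d(s)/2)^k\to\kappa$.
\end{lemma}

\begin{theorem}\label{th:upper}
For every $\eps>0$ there is $c=c(d,s,\eps)>0$ such that, on every graph with $n$ nodes and all degrees in $[1,d]$,
\[
 \PP\bigl(\lambda_1(\cL)>\Lambda_d(s)+\eps\bigr)\le2e^{-cn}.
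\]
\end{theorem}

\begin{proof}
Let $\bar u=D^{1/2}\mathbf 1/\sqrt{2|E|}$ and $Y_k=\bar u^T(I-\cL/2)^k\bar u$. The matrix $I-\cL/2$ is positive semidefinite, so $Y_k\le(1-\lambda_1(\cL)/2)^k$. Moreover, $Y_k$ is the mean sign of a stationary lazy random walk of $k$ steps on $G$. Changing one sign changes $Y_k$ by at most $k/|E|$, and $|E|\ge n/2$. Therefore
\begin{equation}\label{eq:Yk}
 \EE Y_k=\EE\,\theta^{O_k},\qquad\PP(|Y_k-\EE Y_k|>a)\le2e^{-a^2n/k^2},
\end{equation}
where $O_k$ counts the edges that the walk crosses an odd number of times.

Let $H_k'$ be the length of the walk after all backtracking is erased. Then $O_k\le H_k'$. When $H_k'>0$, a move decreases it with probability at least $1/d$. Couple the walk with the walk on the tree so that they move at the same times, and so that, whenever $H_k'=H_k$, a decrease of $H$ forces a decrease of $H'$. The two lengths have the same parity, so $H_k'\le H_k$ for all $k$. Hence $\EE Y_k\ge a_k(\theta)$.

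By Lemma~\ref{lem:tree} we can choose $k$ with $(a_k(\theta)/2)^{1/k}\ge1-(\Lambda_d(s)+\eps)/2$. Now apply~\eqref{eq:Yk} with $a=a_k(\theta)/2$.
\end{proof}

\begin{theorem}\label{th:criterion}
Let $G_n$ be $d$-regular with $R_n\to\infty$. Then $\lambda_1(\cL)\to\Lambda_d(s)$ with overwhelming probability if and only if $\rho_*\le\rho_s$. This condition holds whenever $R_n\ge(1-o(1))\log_{\rho_s}\log n$.
\end{theorem}

\begin{proof}
Suppose that $\rho_*\le\rho_s$. Since $\mu_1(\tau)=q$, Theorem~\ref{th:main} gives $\mu_1(\sigma)\le\rho_s+\eps$ with overwhelming probability, for each $\eps>0$. This bounds $\lambda_1(\cL)$ from below, and Theorem~\ref{th:upper} bounds it from above.

Suppose that $\rho_*>\rho_s$. Then there are $C,\eps>0$ and, for infinitely many $n$, sets $U$ with $|U|\le C\log n$ and $\mu(\op{A[U]})\ge\rho_s+\eps$. With probability at least $2^{-d|U|/2}\ge n^{-Cd}$, no edge inside $U$ is flipped. On that event $\mu_1(\sigma)\ge\rho_s+\eps$.

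The last assertion is Lemma~\ref{lem:moore}.
\end{proof}

\begin{remark}\label{rmk:girth}
Let $0<c<1$ and $s>0$. Erd\H{o}s and Sachs~\cite{ES} proved that there are $d$-regular graphs of girth at least $g$ on $O(q^g)$ nodes. Take $N$ disjoint copies of one, with $g=\lceil c\log_q\log N\rceil$. Then $n=N^{1+o(1)}$, and each copy escapes all flips with probability $N^{-o(1)}$. With high probability some copy does so, and then $\lambda_1(\cL)=0<\Lambda_d(s)$. The best girth constant in Theorem~\ref{th:intro-main} therefore lies between $1$ and $4$. We do not determine it.
\end{remark}

A positive density of short cycles always lowers the gap. The proof is in Appendix~\ref{app:application}.

\begin{theorem}\label{th:rigidity}
Let $s>0$, and let $G_n$ be any $d$-regular graphs. If $\lambda_1(\cL)\to\Lambda_d(s)$ in probability, then $G_n$ has $o(n)$ cycles of each fixed length.
\end{theorem}

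\subsection{The first eigenvector}

Let $u_1$ be a unit eigenvector for $\lambda_1(\cL)$, and let $\bar u=z/\sqrt n$.

\begin{theorem}\label{th:overlap}
Let $G_n$ be $d$-regular with $R_n\to\infty$.
\begin{enumerate}[label=\textit{(\roman*)}]
\item If $q\theta^2\le1$, then $\langle u_1,\bar u\rangle^2\to0$ with overwhelming probability.
\item If $q\theta>\rho_*$ and $\liminf\lambda_2(I-A/d)>0$, then with overwhelming probability $\lambda_1(\cL)$ is simple and
\[
 \langle u_1,\bar u\rangle^2\longrightarrow\frac{d\,(q\theta^2-1)}{q^2\theta^2-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k$. Distinct cycles that each lie in a ball of radius $k$ are at distance more than $R_n-2k$, so $|Z_k|=o(n)$. For a walk starting outside $Z_k$, the count $O_k$ has the law of $H_k$. Thus~\eqref{eq:Yk} gives $Y_k\to a_k(\theta)$ with overwhelming probability. By the spectral theorem,
\[
 0\le Y_k-\langle u_1,\bar u\rangle^2\bigl(1-\lambda_1(\cL)/2\bigr)^k\le\bigl(1-\lambda_2(\cL)/2\bigr)^k .
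\]
For (i), combine the left inequality with Theorem~\ref{th:upper} and Lemma~\ref{lem:tree}, and take $k$ large. For (ii), Theorem~\ref{th:main} gives $\lambda_1(\cL)\to\Lambda_d(s)$ and $\lambda_2(\cL)\ge\Lambda_d(s)+c$ for some fixed $c>0$, both with overwhelming probability. Divide by $(1-\Lambda_d(s)/2)^k$, take $k$ large, and apply Lemma~\ref{lem:tree}.
\end{proof}

\begin{remark}
On every expander of girth at least $4\log_q\log n$, the first eigenvector is therefore correlated with the communities exactly above the Kesten--Stigum threshold $q\theta^2=1$. A uniformly random $d$-regular graph is, with high probability, an expander with $R_n\ge c\log n$~\cite{Bor}. So Theorems~\ref{th:criterion} and~\ref{th:overlap} apply to it, which confirms the prediction of~\cite{KTW}.
\end{remark}

\appendix
\section{Deferred proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:background}}\label{app:background}

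\begin{proof}[Proof of Lemma~\ref{lem:algebra}]
Define $(Pv)_{(x,y)}=v_x$ and $(Jm)_{(x,y)}=\alpha_{xy}m_{(y,x)}$, and write $B=B_\alpha$. Then $J$ is a symmetric involution, and
\[
 P^TP=dI,\qquad P^TJP=A_\alpha,\qquad B=PP^TJ-J,\qquad S_t^\alpha(m)=\langle Jm,B^{t-1}m\rangle .
\]
Take an orthonormal eigenbasis of $A_\alpha$. To a basis vector $v$ with eigenvalue $\lambda$, attach the \emph{block} $\operatorname{span}(Pv,JPv)$. The blocks are mutually orthogonal and invariant under $J$. They are also invariant under $B$, because
\[
 BPv=\lambda Pv-JPv,\qquad BJPv=qPv .
\]
In particular, $B^2-\lambda B+qI=0$ on the block. The orthogonal complement of all the blocks is invariant under $J$, and there $B=-J$.

\textit{(i)} Let $\lambda=\mu+q/\mu$ with $\mu>\sqrt q$. The vector $m=\mu Pv-JPv$ satisfies $Bm=\mu m$ and $\two{m}^2\le d^3$. Moreover,
\[
 \langle Jm,m\rangle=(\mu^2+1)\lambda-2\mu d=\frac{(\mu^2-1)(\mu^2-q)}{\mu}\ge\frac{\mu^2-q}{d}.
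\]
Normalize these vectors to obtain the $m_j$, and put $w_j=\langle Jm_j,m_j\rangle$. Cross terms vanish because the blocks are orthogonal.

\textit{(ii)} The sum equals $\langle Jm,(B+qI)^km\rangle$. Let $M=q+\mu_j$. On a block with $\mu(\lambda)\le\mu_j$, each eigenvalue of $B$ has modulus $\sqrt q$ or lies in $[-q,\mu_j]$. So the eigenvalues of $B+qI$ there have modulus at most $M$. The block has dimension at most two, and the off-diagonal entry of its Schur triangular form has modulus at most $q$. Hence $(B+qI)^k$ has norm at most $M^k+kqM^{k-1}\le(k+1)M^k$ on the block. On the complement of the blocks its norm is at most $(q+1)^k\le M^k$.

At most $j-1$ blocks remain. In each of them keep only the eigenline of the smaller root $q/\mu(\lambda)\in[1,\sqrt q]$, or keep $\{0\}$ if the block is a line. The orthogonal sum of all these pieces is the required subspace.
\end{proof}

The next two proofs use the polynomials $F_1=\lambda$, $F_2=\lambda^2-d$ and $F_{\ell+1}=\lambda F_\ell-qF_{\ell-1}$. The entries of $F_\ell(A)$ count the nonbacktracking walks of length $\ell$. If $\mu+\nu=\lambda$ and $\mu\nu=q$, then
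\[
 F_\ell(\lambda)=\mu^\ell+\nu^\ell+(1-1/q)\sum_{i=1}^{\ell-1}\mu^{\ell-i}\nu^i .
\]
It follows that
\begin{equation}\label{eq:F}
 |F_\ell(\lambda)|\le(\ell+1)\,\mu(|\lambda|)^\ell\quad(\lambda\in\RR),\qquad F_\ell(\lambda)\ge\mu(\lambda)^\ell\quad(\lambda\ge2\sqrt q).
\end{equation}
The formula also shows that $F_\ell$ is a nonnegative combination of Chebyshev polynomials in $\lambda/(2\sqrt q)$. So it is convex and increasing on $[2\sqrt q,\infty)$.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $T\subseteq\vec E$, let $W$ be its set of tails, and let $U$ be the set of nodes within distance $\ell$ of $W$. With $P$ as above, we have $|B_\alpha^\ell|\le PF_\ell(A)P^T$ entrywise. Walks of length at most $\ell$ from $W$ stay in $U$. So the rows of $F_\ell(A)$ indexed by $W$ are those of $F_\ell(A[U])$, padded with zeros. By~\eqref{eq:F},
\[
 \op{(B_\alpha^\ell)_T}\le d\,\op{F_\ell(A[U])}\le d(\ell+1)\,\mu\bigl(\op{A[U]}\bigr)^\ell .
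\]
If $|T|=O(\log n)$, then $|U|=O(\log n)$, and (i) follows from the definition of $\rho_*$.

For (ii), let $T$ consist of the edges with tail in $Z_k$, so that $U\subseteq Z_{k+\ell}$. Once $R_n>k+\ell$, the balls of radius $k+\ell$ around adjacent nodes of $Z_{k+\ell}$ contain the same cycle. Each connected component of $U$ then lies within distance $k+\ell$ of a single node, and so has bounded size. Fix $\rho_0\in(\rho_*,\rho)$. For large $n$ we get $\op{(B_\alpha^\ell)_T}\le d(\ell+1)\rho_0^\ell$. A unit $m\in\cM_\rho(\alpha)$ equals $B_\alpha^\ell u$ for some $u$ with $\two{u}\le\rho^{-\ell}$. Its restriction to $T$ therefore has norm at most $d(\ell+1)(\rho_0/\rho)^\ell$. Since $\ell$ is arbitrary, (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moore}]
Let $R\in\{R_n-1,R_n\}$ be even. In a graph with at most one cycle, two nodes are joined by at most two nonbacktracking walks of a given length. So the entries of $F_R(A)$ lie in $[0,2]$. The function $g(\lambda)=F_R(\max\{\lambda,2\sqrt q\})$ is convex. Since $F_R$ is even, \eqref{eq:F} gives $g\le F_R+2(R+1)q^{R/2}$ on $\RR$.

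Let $v$ be a unit vector supported on $U$ with $v^TAv=\op{A[U]}$. By Jensen's inequality,
\[
 \mu\bigl(\op{A[U]}\bigr)^R\le g(v^TAv)\le v^Tg(A)v\le2\|v\|_1^2+2(R+1)q^{R/2}\le2|U|+2(R+1)q^{R/2}.
\]
Taking $R$th roots with $|U|\le C\log n$ gives $\rho_*\le\rho$. For the last assertion, note that $R_n$ is at least half the girth minus two.
\end{proof}

\subsection{Proofs from Section~\ref{sec:concentration}}\label{app:concentration}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Write $\zeta(T)=\sum_{i\in T}\zeta_i$ and $K=b(r+1)\delta^{-2}\log N$. Since $K\ge1$, each row $X_i$ has $\two{X_i}^2\le\eta\le1$.

\emph{Step 1: the good event.} Join two rows if they have nonzero entries in a common column, and measure distances in the resulting graph. A \emph{cluster} is a nonzero $y\in\mathbb Z^N$ whose support is connected by jumps of length at most $3$. At most $\Delta^6$ rows lie within distance $3$ of a given row. So there are at most $N(e\Delta^6)^i$ possible supports of size $i$. Each carries $2^i\binom{k-1}{i-1}$ integer vectors with $\|y\|_1=k$. The number of clusters with $\|y\|_1=k$ is thus at most $N(4e\Delta^6)^k\le N\Delta^{10k}$.

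For $y\in\mathbb Z^N$ put
\[
 T(y)=\{i:\ |(XX^Ty)_i|>\eta/\delta\}.
\]
By a union bound, with probability at least $1-2N^{-r}\sum_{k\ge1}\Delta^{-2k}\ge1-N^{-r}$, every cluster satisfies
\begin{equation}\label{eq:cluster}
 \zeta(T(y))^2\le b\,|T(y)|\bigl((r+1)\log N+12\|y\|_1\log\Delta\bigr).
\end{equation}
Assume this from now on. Fix $u$, and put $f=Xu$ and $L_h=\{i:|f_i|>h\}$. Then
\begin{equation}\label{eq:layers}
 \sum_i\zeta_if_i^2=\int_0^\infty\zeta(L_h)\,2h\,dh .
\end{equation}

\emph{Step 2: encoding a level set.} Fix $h>0$. Let $u^h$ keep the entries of $u$ with modulus in $[\delta h/\Delta,\ \Delta h/\delta]$ and be zero elsewhere. Let $V_h$ be the set of rows with a nonzero entry in some column $j$ such that $|u_j|>\Delta h/\delta$. Then $|f_i-X_iu^h|\le\delta h$ for $i\notin V_h$. Put $k_h=\eta\two{u^h}^2/(\delta h)^2$. Integrating one coordinate at a time gives
\begin{equation}\label{eq:integrals}
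 \int_0^\infty|V_h|\,2h\,dh\le\frac{\delta^2}{\Delta}\two{u}^2,\qquad
 \int_0^\infty k_h\,2h\,dh=\frac{4\eta}{\delta^2}\log\Bigl(\frac\Delta\delta\Bigr)\two{u}^2 .
\end{equation}

Start with $v=u^h$. As long as some row has $|X_iv|>\delta h$, replace $v$ by $v-\operatorname{sgn}(X_iv)(\delta h/\eta)X_i^T$. Each step lowers $\two{v}^2$ by at least $(\delta h)^2/\eta$, so there are at most $k_h$ steps. We obtain $y\in\mathbb Z^N$ with
\[
 \|y\|_1\le k_h,\qquad\bigl\|Xu^h-(\delta h/\eta)XX^Ty\bigr\|_\infty\le\delta h .
\]
Consequently $|X_iu^h|\ge(1-\delta)h$ for all $i\in T(y)$, and
\begin{equation}\label{eq:symdiff}
 |L_h\mathbin{\triangle}T(y)|\le|V_h|+\#\{i:\ (1-2\delta)h<|f_i|\le(1+2\delta)h\}.
\end{equation}

\emph{Step 3: summing over clusters.} Write $y=\sum_ay_a$ as a sum of clusters whose supports are at mutual distance at least $4$. The vector $XX^Ty_a$ is supported within distance $1$ of the support of $y_a$. Hence $T(y)$ is the disjoint union of the sets $T(y_a)$, and rows from different sets share no column.

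Let $T'$ be the union of those $T(y_a)$ that have at most $K$ elements. Because they share no column, $\op{X_{T'}}^2\le\eta$. So $|T'|(1-\delta)^2h^2\le\eta\two{u^h}^2$, which gives $|T'|\le k_h$. For each of the other clusters, \eqref{eq:cluster} gives
\[
 |\zeta(T(y_a))|\le\sqrt{\delta^2|T(y_a)|^2+12b\,|T(y_a)|\,\|y_a\|_1\log\Delta}\le\delta|T(y_a)|+\frac{6b\log\Delta}{\delta}\|y_a\|_1 .
\]
Adding these bounds, we get $|\zeta(T(y))|\le\delta|T(y)|+7b\delta^{-1}k_h\log\Delta$. Therefore
\[
 |\zeta(L_h)|\le\delta|L_h|+2\,|L_h\mathbin{\triangle}T(y)|+7b\delta^{-1}k_h\log\Delta .
\]
Insert this and~\eqref{eq:symdiff} into~\eqref{eq:layers}. Against $2h\,dh$, the term $|L_h|$ integrates to $\two{f}^2$. The last term of~\eqref{eq:symdiff} integrates to $\bigl((1-2\delta)^{-2}-(1+2\delta)^{-2}\bigr)\two{f}^2\le15\delta\two{f}^2$. The remaining terms are bounded by~\eqref{eq:integrals}, and the lemma follows.
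\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
Let $X=\rho^{-\ell}B_\alpha^\ell$. Define matrices $X^+$ and $X^-$, with rows indexed by the $N=ndq^{t-1}$ nonbacktracking walks of length $t$, by
\[
 X^\pm_\gamma=(X_{\gamma^-}\pm X_{\gamma^+})/2 .
\]
Put $\zeta_\gamma=(\sigma(\gamma)-\theta^t\tau(\gamma))/2$ for $\gamma\in\Gamma$, and $\zeta_\gamma=0$ otherwise. The sum to be bounded equals
\[
 2\sum_\gamma\zeta_\gamma(X^+u)_\gamma^2-2\sum_\gamma\zeta_\gamma(X^-u)_\gamma^2 .
\]

The $\zeta_\gamma$ have mean zero. Changing $\xi_e$ changes $\sum_{\gamma\in T}\zeta_\gamma$ by at most the number $c_e$ of walks in $T$ that use $e$. Here $c_e\le2tq^{t-1}$ and $\sum_ec_e\le t|T|$. McDiarmid's inequality gives the tail hypothesis of Lemma~\ref{lem:sparse} with $b=t^2q^{t-1}$.

Each directed edge is $\gamma^-$ for $q^{t-1}$ walks, and $\gamma^+$ for $q^{t-1}$ walks. So $\two{X^\pm u}^2\le q^{t-1}\two{f}^2$, and we may take $\Delta=2q^{t+\ell}$. Fix $\rho_0\in(\rho_*,\rho)$. By the same count and Lemma~\ref{lem:small}(i), for large $n$ every set $T$ of $O(\log n)$ rows has
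\[
 \op{X^\pm_T}^2\le\eta:=q^{t-1}d^2(\ell+1)^2(\rho_0/\rho)^{2\ell},
\]
uniformly in $\alpha$.

First choose $\delta$ small in terms of $\eps$, $t$ and $d$. Then $\eta\log^2(\Delta/\delta)\to0$ as $\ell\to\infty$. For every sufficiently large $\ell$, the claim follows by applying Lemma~\ref{lem:sparse} to $X^+$ and $X^-$ with $r+1$ in place of $r$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:application}}\label{app:application}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let $W$ be the transition operator of the lazy walk on the tree. On $\ell^2$ it is positive semidefinite, has norm $b_0=1/2+\sqrt q/d$, and has no eigenvalues~\cite{Kes}. Put $b=1-\Lambda_d(s)/2$. We write radial functions in terms of the distance $h$ from the starting point.

Suppose that $q\theta^2>1$, so that $b>b_0$. Both $\theta^h$ and $(q\theta)^{-h}$ satisfy $W\varphi=b\varphi$ at $h\ge1$. The combination $\varphi(h)=\theta^h-(1-\kappa)(q\theta)^{-h}$ satisfies it at $h=0$ as well, because $\varphi(0)=\kappa$ and
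\[
 \varphi(1)=\frac{q^2\theta^4-1}{\theta(q^2\theta^2-1)}=\frac{q\theta+1/\theta}{d}\,\kappa .
\]
Thus $a_k(\theta)=\kappa b^k+(1-\kappa)\,\EE(q\theta)^{-H_k}$. The function $(q\theta)^{-h}$ lies in $\ell^2$ of the tree, so the last term is $O(b_0^k)$. Both limits follow.

Suppose that $q\theta^2\le1$, so that $b=b_0$. The function $\varphi(h)=(1+\frac{d-2}dh)q^{-h/2}$ satisfies $W\varphi=b\varphi$ everywhere. Since $\theta\le q^{-1/2}$, for every $h$ we have
\[
 \PP(H_k=0)\le a_k(\theta)\le\PP(H_k\le h)+\bigl(1+\tfrac{d-2}dh\bigr)^{-1}b^k .
\]
The $k$th root of the left side tends to $b$~\cite{Kes}. Also $\PP(H_k\le h)=o(b^k)$ for fixed $h$, because $b$ is not an eigenvalue of $W$. Letting $h\to\infty$ gives both limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigidity}]
Suppose that, along a subsequence, $G_n$ has at least $cn$ cycles of length $\ell$, where $c>0$.

\emph{The case $q\theta^2\ge1$.} We use the notation from the proof of Theorem~\ref{th:upper}. As $G$ is regular, $H_k'$ has the law of $H_k$. Given $H_k'=h$, the walk with its backtracking erased is a uniform nonbacktracking walk, with directed edges $e_1,\dots,e_h$. For $i\le h-\ell$ we have
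\[
 \PP(e_i=e_{i+\ell})\ge\chi:=\frac{2\ell c}{dq^\ell}.
\]
An edge crossed $j\ge1$ times by this walk contributes at least $j-1$ to $h-O_k$. It accounts for at most $j-1$ indices $i$ with $e_i=e_{i+\ell}$. Hence $\EE(O_k\mid H_k'=h)\le h-\chi(h-\ell)$, and Jensen's inequality gives
\[
 \EE Y_k\ge\theta^{\chi\ell}\,a_k(\theta^{1-\chi}).
\]
Define $s'$ by $1-2s'=\theta^{1-\chi}$. As in Theorem~\ref{th:upper}, we obtain $\lambda_1(\cL)\le\Lambda_d(s')+o(1)$ with high probability. But $q^{-1/2}\le\theta<\theta^{1-\chi}$, so $\Lambda_d(s')<\Lambda_d(s)$. This is a contradiction.

\emph{The case $q\theta^2<1$.} Ab\'ert, Glasner and Vir\'ag~\cite{AGV} proved the following: if a $d$-regular unimodular random rooted graph is almost surely infinite and has adjacency norm $2\sqrt q$, then it is almost surely a tree. Pass to a further subsequence that converges in the Benjamini--Schramm sense. The limit is unimodular and contains a cycle with positive probability. Every $d$-regular graph has adjacency norm at least $2\sqrt q$, and a finite one has norm $d$. So the norm of the limit exceeds $2\sqrt q$ with positive probability.

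It follows that, for some $k$ and $c'>0$, a positive proportion of the balls $U$ of radius $k$ in $G_n$ have $\op{A[U]}\ge2\sqrt q+c'$. We can choose $\Omega(n)$ disjoint such balls. With high probability one of them contains no flipped edge, and then $\lambda_1(\cL)\le\Lambda_d(s)-c'/d$. This is again a contradiction.
\end{proof}

\end{document}
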